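# A Short Convergence Proof for Decentralized Directed Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Federated Learning (PFL) over directed networks couples multi-step local training, two alternately updated parameter blocks, and asymmetric mixing. Liu et al. (CVPR 2024) introduced DFedPGP for this setting and stated an $\mathcal O(1/\sqrt T)$ convergence theorem for non-convex objectives. We give a short, self-contained proof. Every error is measured in one mean-square norm over clients and rounds, which reduces the analysis to three scalar inequalities. No recursion for the local drift is needed, and the Push-sum mixing bound follows from the Cauchy–Schwarz inequality. The resulting bound has explicit constants, allows arbitrary initialization, and removes data heterogeneity and topology from the leading term. The printed theorem evaluates the personal gradient at the biased Push-sum variable, and we show that this version is false. We prove it at the de-biased variable, which is the model that DFedPGP trains and outputs.

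## 1. Introduction

PFL lets clients with different data learn together while each keeps a model of its own. In its decentralized form there is no server, and links may be one-way and time-varying. The DFedPGP algorithm of Liu et al. [1] splits each model into a shared part and a personal part. A client takes several stochastic gradient steps on each part in turn and then mixes the shared part by Push-sum.

The proof in [1] unrolls one recursion for the personal drift and another for the shared drift. It inserts the second into a consensus estimate quoted from earlier work, and then bounds five error terms separately. Much of this work comes from squaring too early, since every decomposition then produces cross terms.

We instead apply the triangle inequality in a norm on whole trajectories and square at the end. Shared drift and network disagreement become parts of one geometric series, and the personal drift takes one line.

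Our contributions are three-fold:

- We prove the convergence theorem of [1] from one descent inequality and two linear error bounds. The proof (Appendix B) quotes no result on optimization or consensus.
- We obtain a stronger bound from the same argument. Heterogeneity and topology enter only at order $1/T$, and the initial models are arbitrary.
- We identify two necessary corrections to the printed statement. The personal gradient must be taken at the de-biased model, and the hidden constant of one noise term must depend on $K_vL_v$ when this product is small. Appendix A gives an example for each.

## 2. Related Work

**Personalized Federated Learning (PFL).** Pillutla et al. [2] analyze partial personalization with a server. The block-wise assumptions and the scaling by $L_u,L_v$ used below come from their work. Chen et al. [3] sharpen their rates using six supporting lemmas, one of which is a drift recursion.

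**Decentralized Federated Learning (DFL).** Koloskova et al. [4] treat local steps and gossip in one framework for doubly stochastic mixing. We borrow their view of local drift as part of the consensus error. Shi et al. [5] study partial personalization on undirected graphs.

**Push-sum over Directed Graphs.** Push-sum is due to Kempe et al. [6]. Nedić and Olshevsky [7] bound its error by a geometrically weighted sum of past perturbations, and Assran et al. [8] use such a bound for non-convex stochastic optimization. Nguyen and He [9] make the graph dependence explicit, for one block and one local step. Zhou et al. [10] treat a private variant with shared and local blocks. They use one simultaneous step per round, clipping and a bounded second moment, and obtain the rate $T^{-1/3}$.

None of these results contains the theorem of [1], and we know of no other proof of it. Our ingredients are known. Closing a loop of inequalities between trajectory norms is the small-gain method, used for strongly convex distributed problems by Nedić, Olshevsky and Shi [11]. The descent inequality is standard for biased gradients [12]. Lemma 1 is Doeblin's argument for the $\chi^2$-divergence [13], and the same weighted norm is used for directed networks in [14, 15]. Our contribution is to combine them into a short proof for DFedPGP.

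## 3. Methodology

### 3.1 Problem Setup

**Decentralized Personalized Federated Learning.** There are $m\ge2$ clients. With shared parameters $u\in\mathbb R^{d_0}$ and personal parameters $V=(v_1,\dots,v_m)$, the objective is
$$F(u,V)=\frac1m\sum_{i=1}^mF_i(u,v_i)\ \ge\ F^*>-\infty .$$

**Directed Graph Network.** Round $t$ uses a given directed graph $\mathcal G(t)$ with all self-loops, and a column-stochastic matrix $P^t$. The entry $P^t_{ij}$ is at least $p>0$ if $j$ sends to $i$, and is zero otherwise. This includes the inverse out-degree weights of [1, Algorithm 1].

### 3.2 Algorithm

We number the rounds $t=1,\dots,T$. The initial models $u_i^1,v_i^1$ are arbitrary; if they are random, we condition on them. Set $\mu_i^1=1$ and write $z_i^t=u_i^t/\mu_i^t$ for the de-biased model. One round of DFedPGP has three stages.

1. **Personal steps.** Starting from $v_i^{t,0}=v_i^t$, for $0\le k<K_v$ compute
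$$v_i^{t,k+1}=v_i^{t,k}-\eta_vh_i^{t,k},\qquad h_i^{t,k}=\nabla_vF_i(z_i^t,v_i^{t,k};\xi).$$
Set $v_i^{t+1}=v_i^{t,K_v}$.

2. **Shared steps.** Starting from $u_i^{t,0}=u_i^t$, for $0\le k<K_u$ put $z_i^{t,k}=u_i^{t,k}/\mu_i^t$ and compute
$$u_i^{t,k+1}=u_i^{t,k}-\eta_ug_i^{t,k},\qquad g_i^{t,k}=\nabla_uF_i(z_i^{t,k},v_i^{t+1};\xi).$$

3. **Mixing.** Set $u_i^{t+1}=\sum_jP^t_{ij}u_j^{t,K_u}$ and $\mu^{t+1}=P^t\mu^t$.

Each $\xi$ is a fresh sample. A bar denotes the average over clients, as in $\bar u^t=\frac1m\sum_iu_i^t$. Mixing preserves averages, so $\sum_i\mu_i^t=m$.

## 4. Theoretical Analysis

### 4.1 Assumption

We use the four assumptions stated in [1], together with the unbiasedness that its proof uses.

**Assumption 1 (Connectivity).** The union of any $\mathcal B$ consecutive graphs is strongly connected.

**Assumption 2 (Smoothness).** Each $F_i$ is continuously differentiable. The gradient $\nabla_uF_i$ has Lipschitz constants $L_u$ in $u$ and $L_{uv}$ in $v_i$. The gradient $\nabla_vF_i$ has Lipschitz constants $L_v$ in $v_i$ and $L_{vu}$ in $u$.

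**Assumption 3 (Bounded Variance).** Given all earlier steps of all clients, $g_i^{t,k}$ and $h_i^{t,k}$ are unbiased, with variances at most $\sigma_u^2$ and $\sigma_v^2$.

**Assumption 4 (Partial Gradient Diversity).** For all $i,u,V$, we have $\|\nabla_uF_i(u,v_i)-\nabla_uF(u,V)\|\le\sigma_g$.

**Network constants.** Let $\delta=\inf_{i,t}\mu_i^t\le1$. For $t\ge s$ put
$$\Phi_{t,s}=P^{t-1}\cdots P^s,\qquad M_{t,s}=\operatorname{diag}(\mu^t)^{-1}\Phi_{t,s}-\tfrac1m\mathbf 1\mathbf 1^\top ,$$
with $\Phi_{s,s}=I$. Let $C\ge1/\delta$ and $q\in(0,1)$ be any constants such that
$$\|M_{t,s}\|_2\le Cq^{\,t-s}\qquad(t>s).\tag{1}$$
This is not a further assumption. Lemma 1 derives such constants from Assumption 1, and Appendix A.1 checks that the explicit values in [1] qualify.

### 4.2 Challenge and Proof

**Challenges of Convergence Analysis.** Gradients are computed away from the averaged model, so they are biased. The bias is caused by earlier gradients, for which no uniform bound is available. We resolve this circularity with the norm
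$$\|X\|_*=\Big(\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\mathbb E\|X_i^t\|^2\Big)^{1/2}\tag{2}$$
on random arrays $X=(X_i^t)$. Delaying an array in time, with zeros filled in, does not increase this norm. The bias is therefore at most a small multiple of the gradient norm plus noise, and the descent absorbs it.

Stationarity is measured by
$$\Delta_{\bar u}^t=\|\nabla_uF(\bar u^t,V^{t+1})\|^2,\qquad \Delta_v^t=\frac1m\sum_{i=1}^m\|\nabla_vF_i(z_i^t,v_i^t)\|^2 .$$
We write
$$\alpha=\eta_uK_uL_u,\qquad \beta=\eta_vK_vL_v,\qquad \kappa=\frac C{1-q},\qquad \rho=\frac{L_{vu}}{\sqrt{L_uL_v}},$$
$$F_0=F(\bar u^1,V^1)-F^*,\qquad R^2=\frac1m\sum_i\|u_i^1-\bar u^1\|^2,\qquad \sigma=\sigma_u+\sigma_g+\frac{L_uR}{\alpha\sqrt T}.$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let the learning rates be positive with*
$$\kappa\alpha\le\tfrac14,\qquad \beta\le\tfrac18,\qquad \rho^2\kappa^2\alpha\beta\le\tfrac1{64}.\tag{3}$$
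*Then, for every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\Big[\frac{\alpha\Delta_{\bar u}^t}{L_u}+\frac{\beta\Delta_v^t}{L_v}\Big]\le\frac{12F_0}T+\frac{12\alpha^2\sigma_u^2}{K_uL_u}+\frac{16\beta^2\sigma_v^2}{K_vL_v}+\frac{32\kappa^2\alpha^2(\alpha+4\rho^2\beta)\sigma^2}{L_u}.\tag{4}$$

The learning rates of [1] now give its main theorem.

**Corollary 1 (Convergence Rate for DFedPGP).** *Under Assumptions 1–4, take $\eta_u=1/(L_uK_u\sqrt T)$ and $\eta_v=1/(L_vK_v\sqrt T)$, with $T\ge\max\{64,\,16\kappa^2,\,64\rho^2\kappa^2\}$. Then*
$$\begin{aligned}\frac1T\sum_{t=1}^T\mathbb E\Big[\frac{\Delta_{\bar u}^t}{L_u}+\frac{\Delta_v^t}{L_v}\Big]\le{}&\frac1{\sqrt T}\Big(12F_0+\frac{12\sigma_u^2}{K_uL_u}+\frac{16\sigma_v^2}{K_vL_v}\Big)\\&+\frac{32\kappa^2(1+4\rho^2)(\sigma_u+\sigma_g+L_uR)^2}{L_uT}.\end{aligned}\tag{5}$$
*If also $R=0$ and $T\ge L_v^{-2}$, this implies the bound of [1, Theorem 1]:*
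$$\begin{aligned}\mathcal O\Big(\frac{F_0+(1+L_v)\sigma_v^2}{\sqrt T}+(\sigma_u^2+\sigma_g^2)\Big[&\frac{\kappa^2}{L_uT}+\frac1{K_uL_u\sqrt T}+\frac{L_{vu}^2\kappa^2}{L_u^2\sqrt T}\\&+\frac{\delta^{-2}+\kappa^2}{K_uL_uT^{3/2}}\Big]\Big).\end{aligned}\tag{6}$$
*The hidden constant is $16/(K_vL_v(1+L_v))$ for the $\sigma_v^2$ term and at most $256$ for the others.*

*Proof.* Put $\alpha=\beta=T^{-1/2}$ in (4) and divide by $\alpha$ to get (5). For (6), use $(\sigma_u+\sigma_g)^2\le2(\sigma_u^2+\sigma_g^2)$ and
$$\frac{\rho^2}{L_uT}=\frac{L_{vu}^2}{L_u^2L_vT}\le\frac{L_{vu}^2}{L_u^2\sqrt T}.\qquad\blacksquare$$

Constant multiples of these learning rates are handled in the same way. Corollary 1 of [1] is a regrouping of (6).

**Remark 1 (Hypotheses).** The proof in [1] also uses learning rates of this order. It takes the initial shared parameters to be zero, so $R=0$. The conditions under which it yields descent imply (3) and all our lower bounds on $T$ (Appendix A.1).

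**Remark 2 (Corrections).** In [1], $\Delta_v^t$ is printed with $u_i^t$ in place of $z_i^t$, and the proof interchanges the two. They coincide for doubly stochastic mixing, but in general the printed version is false. Also, the constant of the $\sigma_v^2$ term in (6) is at most $16$ when $K_vL_v\ge1$, but no absolute constant works for all $L_v$. Appendix A.2 proves both claims.

**Remark 3 (Improvement).** The leading term of (5) contains none of $\sigma_g$, $\kappa$, $L_{vu}$ and $R$. The $T^{-3/2}$ terms of (6) are unnecessary.

## 5. Conclusion

The convergence of DFedPGP follows from three scalar inequalities once all errors are measured in one trajectory norm. This proves the theorem of [1], with the corrections in Remark 2, and shows that the network and the data heterogeneity contribute only at order $1/T$.

**Future Works.** The experiments in [1] use row-stochastic weights, which need not preserve $\bar u^t$. Like the original analysis, ours does not cover that variant.

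---

# Supplementary Material

Appendix A compares our statement with that of [1]. Appendix B contains the whole proof of Theorem 1 and does not depend on Appendix A.

## A. More Details on the Original Statement

### A.1 Constants and Learning Rates

**Network constants.** The constants of [1] involve a network diameter $\Delta$. For a time-varying network we take this to mean that any $N=\Delta\mathcal B$ consecutive rounds can carry a message from any client to any other.

Remark 2 of [1], with its constant $a$ equal to $p$, uses $q=(1-p^N)^{1/(N+1)}$. This exceeds the value in Lemma 1, so (1) holds with $C=2/\delta$.

The appendix of [1] uses, in our notation, $N'=(K_u+1)N$, $\lambda=1-mp^{N'}$ and $q=\lambda^{1/(N'+1)}$. Its explicit bound for $C$ is $2\sqrt{d_0}\,p^{-N'}\lambda^{-(N'+2)/(N'+1)}$. Lemma 1 gives
$$1/\delta\le p^{-N},\qquad \|M_{t,s}\|_2\le p^{-N}\lambda^{-1/2}\lambda^{(t-s)/(2N)}.$$
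Since $N'\ge2N$, these values also qualify.

**Learning rates.** The last descent inequality of [1] gives a bound only when the coefficients of $\mathbb E\Delta_{\bar u}^t$ and $\mathbb E\Delta_v^t$ are negative. The positive quantity called $AA$ there satisfies $L_u^2AA=x/(1-x)$, where $x=8\kappa^2\alpha^2(1+1/K_u)$. Negativity requires $L_u^2AA<1$, $L_{vu}^2AA<\eta_uK_u$ and $8\eta_vK_v(1+L_v)<1$. These imply, respectively,
$$\kappa\alpha<\tfrac14,\qquad 8\kappa^2\alpha L_{vu}^2<L_u,\qquad 8\beta<\min\{1,L_v\}.$$
Multiplying the last two gives $64\rho^2\kappa^2\alpha\beta<1$, so (3) holds. For $\beta=T^{-1/2}$, the last one also gives $T>L_v^{-2}$.

### A.2 Necessity of the Corrections

Both examples use zero initial parameters and the learning rates of Corollary 1.

**The biased variable.** Take the fixed path $1\leftrightarrow2\leftrightarrow3$ with self-loops and inverse out-degree weights. Then $\mu^t\to(\frac67,\frac97,\frac67)$. Use exact gradients of
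$$F_i(u,v)=\tfrac12(u-1)^2+1-\cos(u-v),\qquad u,v\in\mathbb R.$$
Assumptions 1–4 hold with $L_u=\sigma_g=2$ and $L_v=L_{uv}=L_{vu}=1$.

By (13) below, the arrays $\nabla_uF(\bar u^t,V^{t+1})$, $\sin(\bar u^t-v_i^t)$ and $z_i^t-\bar u^t$ tend to zero in $\|\cdot\|_*$ as $T\to\infty$. Moreover $|v_i^{t+1}-v_i^t|\le T^{-1/2}$ and
$$\nabla_uF(\bar u^t,V^{t+1})=\bar u^t-1+\tfrac13\sum_i\sin(\bar u^t-v_i^{t+1}).$$
Hence $z_i^t-1$ and $\sin(z_i^t-v_i^t)$ also tend to zero in this norm. Now
$$|\sin(u_i^t-v_i^t)|\ge|\sin((\mu_i^t-1)z_i^t)|-|\sin(z_i^t-v_i^t)|,$$
and therefore
$$\liminf_{T\to\infty}\frac1{3T}\sum_{t,i}|\nabla_vF_i(u_i^t,v_i^t)|^2\ge\sin^2(1/7)>0 .$$
The bound (6) tends to zero, so it fails with $u_i^t$ in place of $z_i^t$.

**The personal noise term.** Let $F_i(u,v)=L_vv^2/2$, with independent symmetric noise $\pm\sigma_v$ in the personal gradient. Then $F_0=\sigma_u=\sigma_g=0$, and summing the variances gives
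$$\frac{\mathbb E\Delta_v^t}{L_v}=\eta_v\sigma_v^2\,\frac{1-(1-\eta_vL_v)^{2K_v(t-1)}}{2-\eta_vL_v}.$$
The average over $t\le T$ is $(1+o(1))\,\sigma_v^2/(2K_vL_v\sqrt T)$. Thus the $\sigma_v^2$ term in (5) is optimal up to an absolute factor.

## B. Proof of Theoretical Analysis

### B.1 Preliminary Lemmas

**Lemma 1 (Mixing).** *Suppose that any $N$ consecutive rounds can carry a message from any client to any other. Under Assumption 1, $N=(m-1)\mathcal B$ has this property. Then $\delta\ge p^N$ and*
$$\|M_{t,s}\|_2^2\le\delta^{-2}(1-mp^N)^{\lfloor(t-s)/N\rfloor}.$$
*In particular, (1) holds with $C=2/\delta$ and $q=(1-p^N)^{1/N}$.*

*Proof.* The set of clients reached by a message grows in every $\mathcal B$ rounds until it contains everyone. This gives the stated value of $N$.

Every product of $N$ consecutive mixing matrices has all entries at least $p^N$. Thus $mp^N\le1$, and $\mu_i^t\ge mp^N$ for $t>N$. For $t\le N$, the self-loops give $\mu_i^t\ge p^N$.

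Let $Q$ be a product of mixing matrices with all entries at least $c\ge0$. For $\mu>0$ and $\sum_jx_j=0$, Cauchy–Schwarz gives
$$(Qx)_i^2=\Big(\sum_j(Q_{ij}-c)x_j\Big)^2\le(Q\mu)_i\sum_j(Q_{ij}-c)\frac{x_j^2}{\mu_j}.$$
Dividing by $(Q\mu)_i$ and summing over $i$, we get
$$\sum_i\frac{(Qx)_i^2}{(Q\mu)_i}\le(1-mc)\sum_j\frac{x_j^2}{\mu_j}.\tag{7}$$
The vector $Qx$ again has sum zero, so (7) can be iterated.

Given $y\in\mathbb R^m$, take $x=y-\bar y\mu^s$. It has sum zero, and
$$(M_{t,s}y)_i=\frac{(\Phi_{t,s}x)_i}{\mu_i^t},\qquad \sum_j\frac{x_j^2}{\mu_j^s}=\sum_j\frac{y_j^2}{\mu_j^s}-m\bar y^2\le\frac{\|y\|^2}\delta .$$
Apply (7) with $c=p^N$ to each full block of $N$ factors of $\Phi_{t,s}$, and with $c=0$ to the remainder. This yields
$$\|M_{t,s}y\|^2\le\frac1\delta\sum_i\frac{(\Phi_{t,s}x)_i^2}{\mu_i^t}\le\delta^{-2}(1-mp^N)^{\lfloor(t-s)/N\rfloor}\|y\|^2 .$$
The last claim follows because $m\ge2$ gives $\sqrt{1-mp^N}\le1-p^N$ and $1-p^N\ge\frac12$. $\blacksquare$

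**Lemma 2 (Inexact Descent).** *Let $f$ have a 1-Lipschitz gradient, let $a=\nabla f(x)$, and let $0<\gamma\le\frac12$. For any vectors $d,n$,*
$$f\big(x-\gamma(a+d+n)\big)-f(x)\le-\frac\gamma2\|a\|^2+\frac\gamma2\|d\|^2-\gamma\langle a,n\rangle+\gamma^2\|n\|^2 .$$

*Proof.* By smoothness, the left side is at most
$$-\gamma\langle a,a+d+n\rangle+\gamma^2\|a+d\|^2+\gamma^2\|n\|^2 .$$
Replace $\gamma^2$ by $\gamma/2$ in the middle term and expand. $\blacksquare$

### B.2 Proof of Convergence Analysis

**Normalization and Notation.** Use $\sqrt{L_u}\,u$ and $\sqrt{L_v}\,v_i$ as variables. This maps DFedPGP to itself with learning rates $L_u\eta_u$ and $L_v\eta_v$, and leaves (3) and (4) unchanged. We may therefore assume
$$L_u=L_v=1,\qquad L_{vu}=\rho,\qquad \eta_u=\alpha/K_u,\qquad \eta_v=\beta/K_v.$$

Split each stochastic gradient into its value at the averaged model, a bias, and a noise:
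$$g_i^{t,k}=a_i^t+d_i^{t,k}+n_i^{t,k},\qquad h_i^{t,k}=b_i^t+e_i^{t,k}+w_i^{t,k},$$
where
$$\begin{aligned}a_i^t&=\nabla_uF_i(\bar u^t,v_i^{t+1}),& d_i^{t,k}&=\nabla_uF_i(z_i^{t,k},v_i^{t+1})-a_i^t,\\ b_i^t&=\nabla_vF_i(\bar u^t,v_i^t),& e_i^{t,k}&=\nabla_vF_i(z_i^t,v_i^{t,k})-b_i^t.\end{aligned}$$
By Assumption 3, the noises $n$ and $w$ are martingale differences, so they are orthogonal across local steps.

Write $X^{(k)}$ for the array $(X_i^{t,k})_{t,i}$. In (2), a quantity with no client index is repeated for every client. The proof concerns four numbers:
$$G_u=\|\bar a\|_*,\qquad G_v=\|b\|_*,\qquad \varepsilon_u=\max_{0\le k<K_u}\|z^{(k)}-\bar u\|_*,\qquad \varepsilon_v=\max_{0\le k<K_v}\|e^{(k)}\|_* .$$
They are finite, because Lipschitz gradients and bounded variance keep every iterate square-integrable. Smoothness gives $\|d^{(k)}\|_*\le\varepsilon_u$. Put
$$G=\alpha G_u^2+\beta G_v^2,\qquad H=\alpha\varepsilon_u^2+\beta\varepsilon_v^2 .$$

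**Descent.** Since mixing preserves averages,
$$v_i^{t+1}=v_i^t-\frac\beta{K_v}\sum_kh_i^{t,k},\qquad \bar u^{t+1}=\bar u^t-\frac\alpha{mK_u}\sum_{i,k}g_i^{t,k}.$$
Apply Lemma 2 to each $F_i(\bar u^t,\cdot)$ with $\gamma=\beta$, and average over $i$. Then apply it to $F(\cdot,V^{t+1})$ with $\gamma=\alpha$. Both are allowed by (3) and $\kappa\ge1$.

The inner products with the noise have mean zero, since $b_i^t$ is determined before the personal steps and $\bar a^t$ before the shared steps. By orthogonality over $k$ and Jensen's inequality over $i$, the averaged noises have second moments at most $\sigma_v^2/K_v$ and $\sigma_u^2/K_u$. By Jensen's inequality, the averaged biases have $\|\cdot\|_*$-norms at most $\varepsilon_v$ and $\varepsilon_u$.

Add the two inequalities, take expectations and average over $t$. The values of $F$ telescope, and we obtain
$$G\le S+H,\qquad S=\frac{2F_0}T+\frac{2\alpha^2\sigma_u^2}{K_u}+\frac{2\beta^2\sigma_v^2}{K_v}.\tag{8}$$

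**Analysis of the $u$-Step.** Stack the clients' vectors as rows, and let $\hat g^t=\frac1{K_u}\sum_kg^{t,k}$. The update $u^{t+1}=P^t(u^t-\alpha\hat g^t)$ gives $u^t=\Phi_{t,1}u^1-\alpha\sum_{s<t}\Phi_{t,s}\hat g^s$. Since $\mathbf 1^\top\Phi_{t,s}=\mathbf 1^\top$ and $M_{t,1}\mathbf 1=0$,
$$z^{t,k}-\mathbf 1\bar u^t=M_{t,1}(u^1-\mathbf 1\bar u^1)-\frac\alpha{K_u}\operatorname{diag}(\mu^t)^{-1}\sum_{l<k}g^{t,l}-\alpha\sum_{j=1}^{t-1}M_{t,t-j}\,\hat g^{t-j}.\tag{9}$$
Let $\Gamma=\max_k\|g^{(k)}\|_*$. We bound the three parts of (9) in the norm (2).

- The first has norm at most $\kappa R/\sqrt T$, by (1) and $\|M_{1,1}\|_2\le1\le C$.
- The second is the local drift. It has norm at most $\alpha\Gamma/\delta\le\alpha C\Gamma$.
- In the third, fix the delay $j$ and set the term to zero for $t\le j$. By (1), this array has norm at most $\alpha Cq^j\Gamma$.

The local drift thus supplies the term $j=0$ of the geometric series, and $\varepsilon_u\le\kappa(R/\sqrt T+\alpha\Gamma)$. The decomposition $g=\bar a+(a-\bar a)+d+n$ gives $\Gamma\le G_u+\sigma_g+\varepsilon_u+\sigma_u$. Hence
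$$\varepsilon_u\le\kappa\alpha\,(G_u+\varepsilon_u+\sigma).\tag{10}$$

**Analysis of the $v$-Step.** Smoothness and the update rule give
$$\|e_i^{t,k}\|\le\rho\|z_i^t-\bar u^t\|+\|v_i^{t,k}-v_i^t\|,\qquad v_i^{t,k}-v_i^t=-\frac\beta{K_v}\sum_{l<k}\big(b_i^t+e_i^{t,l}+w_i^{t,l}\big).$$
Take norms, using $z_i^t=z_i^{t,0}$ and the orthogonality of the noises. Then
$$\varepsilon_v\le\rho\,\varepsilon_u+\beta\big(G_v+\varepsilon_v+\sigma_v/\sqrt{K_v}\big).\tag{11}$$

**Obtaining the Final Convergence Bound.** Solve (10) and (11) for $\varepsilon_u$ and $\varepsilon_v$ using $\kappa\alpha\le\frac14$ and $\beta\le\frac18$, and square. Since $2(\frac43)^2\le4$ and $3(\frac87)^2\le4$,
$$\varepsilon_u^2\le4\kappa^2\alpha^2(G_u^2+\sigma^2),\qquad \varepsilon_v^2\le4\rho^2\varepsilon_u^2+4\beta^2\big(G_v^2+\sigma_v^2/K_v\big).$$
Let $\theta=4\kappa^2\alpha(\alpha+4\rho^2\beta)$. By (3), both $\theta$ and $4\beta^2$ are at most $\frac12$. Therefore
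$$H\le\theta\alpha G_u^2+4\beta^3G_v^2+W\le\frac G2+W,\qquad W=\theta\alpha\sigma^2+\frac{4\beta^3\sigma_v^2}{K_v}.\tag{12}$$
Combining (8) and (12) gives
$$G\le2S+2W,\qquad H\le S+2W.\tag{13}$$

Finally, $\Delta_{\bar u}^t=\|\bar a^t\|^2$ and $\nabla_vF_i(z_i^t,v_i^t)=b_i^t+e_i^{t,0}$. So the left side of (4) is at most
$$\alpha G_u^2+\beta(G_v+\varepsilon_v)^2\le2G+2H\le6S+8W .$$
Substituting $S$ and $W$, and using $32\beta^3\le4\beta^2$, gives (4). This proves Theorem 1. $\blacksquare$
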